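\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\head}[1]{\medskip\noindent{\sc #1}}
\newcommand{\parttitle}[1]{\bigskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}
\begin{document}

\noindent
{\large\bf On the asymptotic periods of the optimal cost for semi-Markov
control processes with nonnegative costs}

\bigskip\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\bf Abstract:} The equivalence of the ratio-average and time-average
criteria gives the growth rate $g$ of the optimal cost $v(t,x)$ on the time
interval $[0,t]$. We determine the behaviour of the increments of $v$. The
state space is Borel, the action sets are compact, and the costs are
nonnegative and may be unbounded. We assume continuity in the action,
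bounded mean holding times, and drift, minorization and regularity
conditions. No lattice or non-lattice assumption is made. We prove that
$v(t+s,x)-v(t,x)\to gs$ for every $s$ in the closed group generated by the
regeneration times of a policy obtained from the ratio optimality equation.
A second group, which may be larger, is given by a Fourier inequality
involving the nearly optimal policies. It governs the increments up to an
arbitrarily small shift of time, and it is exactly the group of common
periods of the Lipschitz solutions of the time-dependent optimality
equation. Examples show that neither the shift nor the sign condition can be
omitted.

\bigskip\noindent
{\bf Key Words:} Semi-Markov control models, Borel state space, average cost
optimality equation, renewal theorem, asymptotic periodicity.

\section{The model}

The long-run cost of a semi-Markov control process can be measured along the
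sequence of jumps or along the time axis. This leads to the {\it
ratio-average} and the {\it time-average} criterion. Ja\'skiewicz \cite{j04}
compared them on a Borel state space under geometric ergodicity. Her theorem
says that the constant $g$ in the optimality equation of the first criterion
is also the optimal value of the second.

In that theorem the cost is divided by the horizon, as in the elementary
renewal theorem. Our aim is to remove the division. For nonnegative costs we
describe the increments of the optimal cost under the hypotheses of
\cite{j04}, whatever the arithmetic nature of the holding times. Earlier work
is discussed at the end of this section.

The state space $X$ and the action space $A$ are Borel spaces. The actions
available at $x$ form a set $A(x)$, and $K:=\{(x,a):a\in A(x)\}$ is Borel.
When $a$ is chosen at $x$, a holding time with law $G(\cdot|x,a)$ on
$[0,\infty)$ and a next state with law $q(\cdot|x,a)$ are drawn
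independently. Both kernels are Borel. The mean holding time is $\tau(x,a)$,
and the expected cost of the sojourn is a Borel function $c(x,a)$.

We write $x_n$, $a_n$ and $T_n$ for the successive states, actions and jump
times, with $T_0=0$, and put $\xi_n:=T_{n+1}-T_n$. The class $\Pi$ consists of
all randomized Borel policies, which may use the past states, actions and
jump times. The nonrandomized stationary policies form the set $\mathbb F$.
Probability and expectation are denoted by $P^\pi_x$ and $E^\pi_x$, or by
$P^\pi_\mu$ and $E^\pi_\mu$ for an initial law $\mu$. Put
$$
v^\pi(t,x):=E^\pi_x\sum_{n\ge0}c(x_n,a_n)1_{[T_n\le t]},\qquad
v(t,x):=\inf_{\pi\in\Pi}v^\pi(t,x).
$$
Both functions vanish for $t<0$. The two criteria are
$$
J(x,\pi):=\limsup_{n\to\infty}
\frac{E^\pi_x\sum_{k<n}c(x_k,a_k)}{E^\pi_xT_n},\qquad
j(x,\pi):=\limsup_{t\to\infty}\frac{v^\pi(t,x)}{t}.
$$

The next three assumptions come from \cite{j04} and hold throughout the
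paper. In them $V:X\to[1,\infty)$ is a Borel function.

\medskip\noindent
{\bf B} Basic assumptions:\\
(i) each $A(x)$ is nonempty and compact, and $c(x,\cdot)$ is lower
semicontinuous;\\
(ii) $\tau(x,\cdot)$, $\int V(y)q(dy|x,\cdot)$ and $q(D|x,\cdot)$ are
continuous for every $x$ and every Borel set $D$;\\
(iii) $0<b\le\tau(x,a)\le B$ and $|c(x,a)|\le LV(x)$ on $K$.

\medskip\noindent
{\bf GE} Geometric ergodicity assumptions: there are a Borel set $C$ on which
$V$ is bounded, a probability measure $\mu$ on $C$, and constants
$\lambda,\delta\in(0,1)$ and $\eta>0$ such that, on $K$,
$$
\int V(y)q(dy|x,a)\le\lambda V(x)+\eta1_C(x),\qquad
q(\cdot|x,a)\ge\delta1_C(x)\mu(\cdot).
$$

\noindent
{\bf R} Regularity condition: there are $\epsilon>0$ and $\beta<1$ with
$G([0,\epsilon]|x,a)\le\beta$ for $x\in C$ and $a\in A(x)$.

\medskip
Two further conditions are used only where they are named.

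\medskip\noindent
{\bf U} Uniform integrability:
$\lim_{t\to\infty}\sup_K\int(s-t)^+G(ds|x,a)=0$.

\smallskip\noindent
{\bf M} Second moments: $\sup_K\int s^2G(ds|x,a)<\infty$.

\medskip
Condition ({\bf I}) of \cite{j04} requires $G((t,\infty)|x,a)\to0$ uniformly
for $x\in C$ and $a\in A(x)$. It follows from ({\bf B}, iii) by Markov's
inequality, so we do not list it.

The comparison of the two criteria goes back to Ross \cite{ross} and, for
general policies on a countable state space, to Sch\"al \cite{schal}. Borel
state spaces are treated in \cite{j04,lv,jn}, where the results concern the
average costs. Finer asymptotics are known in more special situations. Without
control there are the renewal theorems of Blackwell \cite{black} and of
Erd\H{o}s, Feller and Pollard \cite{efp}. Jewell \cite{jewell} gave the
expansion of the cost of a stationary policy in a finite model. For the {\it
optimal} cost, the closest results known to us are those of Lembersky
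\cite{lemb} and of Schweitzer and Federgruen \cite{sf}. Lembersky proved that
the optimal cost minus a linear term converges in finite continuous-time
Markov decision chains. Schweitzer and Federgruen determined the asymptotic
periodicity of value iteration in finite discrete-time models.

Two difficulties arise in our setting that are absent from those models.
First, actions of arbitrarily small loss may lead off the lattice on which an
optimal policy moves. The periods therefore cannot be read from the optimal
policies alone. Second, $v$ has jumps in $t$, whose positions may keep moving
as the horizon grows. A small displacement of a jump is enough to spoil the
convergence of increments.

We start from the following known result; see \cite{j01,vl} and the
Proposition in \cite{j04}.

\head{Proposition:} Under ({\bf B}, {\bf GE}) there are a constant $g$ and a
Borel function $h$, with $h/V$ bounded, such that
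\begin{equation}\label{oe}
h(x)=\min_{a\in A(x)}\Big[c(x,a)-g\tau(x,a)+\int h(y)q(dy|x,a)\Big],
\qquad x\in X.
\end{equation}
The minimum is attained by some $f^*\in\mathbb F$, and
$g=\inf_\pi J(x,\pi)=J(x,f^*)$.

\section{Main result}

Fix $h$ and $f^*$ as in the Proposition, with $\int h\,d\mu=0$. The loss of
an action is
$$
\Delta(x,a):=c(x,a)-g\tau(x,a)+\int h(y)q(dy|x,a)-h(x)\ge0 .
$$
It vanishes for $a=f^*(x)$.

We use the splitting of Athreya and Ney \cite{an} and Nummelin \cite{num}.
Let $\tilde q(\cdot|x,a):=q(\cdot|x,a)-\delta1_C(x)\mu$. At each step with
$x_n\in C$, an independent coin declares a {\it regeneration} with probability
$\delta$, and $x_{n+1}$ is then drawn from $\mu$. In all other cases
$x_{n+1}$ is drawn from the normalized measure $\tilde q$. Policies do not see
the coins, and the law of the trajectory is unchanged. Let $\sigma\ge1$ be the
index of the first state produced by a regeneration, and let $S:=T_\sigma$.
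Define
$$
\Delta_\pi(x):=E^\pi_x\sum_{n<\sigma}\Delta(x_n,a_n),\qquad
\Delta_\pi:=\int\Delta_\pi(x)\mu(dx).
$$
Let $F_\pi$ be the law of $S$ under $P^\pi_\mu$. We write $F_*$ for $F_{f^*}$
and $m_*$ for its mean.

Let $u\mapsto\ee(u)$ be the complex exponential of period one, and put
$\hat F_\pi(\theta):=\int\ee(-\theta s)F_\pi(ds)$. Two closed subgroups of
$\RR$ enter the results. The first, $\Gamma_*$, is generated by the support of
$F_*$. The second is $\Gamma$, where
\begin{align*}
\Theta&:=\{\theta\in\RR:\ \text{for some }k<\infty,\
|1-\hat F_\pi(\theta)|\le k\Delta_\pi\text{ for all }\pi\in\Pi\},\\
\Gamma&:=\{s\in\RR:\ \theta s\in\ZZ\text{ for all }\theta\in\Theta\}.
\end{align*}
By Lemma 2 below, $\Gamma_*\subset\Gamma$, and either $\Gamma=\RR$ or
$\Gamma=d\ZZ$ and $\Gamma_*=d_*\ZZ$ with $d,d_*>0$.

\head{Theorem 1:} Assume ({\bf B}, {\bf GE}, {\bf R}) and let $x,y\in X$.

\smallskip\noindent
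(a) We have $j(x,f)=J(x,f)$ for all $f\in\mathbb F$. If $g\ge0$ or ({\bf U})
holds, then $v(t,x)/t\to g$ and $\inf_\pi j(x,\pi)=g$.

\smallskip\noindent
In (b)--(e) assume also that $c\ge0$.

\smallskip\noindent
(b) For every $s\in\Gamma_*$,
$$\lim_{t\to\infty}\,[v(t+s,x)-v(t,x)]=gs.$$
(c) If $s_1<s<s_2$ and $s_1,s_2\in\Gamma$, then every limit point of
$v(t+s,x)-v(t,x)$, as $t\to\infty$, lies in $[gs_1,gs_2]$.

\smallskip\noindent
(d) If $\Gamma=\RR$, then for every $s\in\RR$,
$$\lim_{t\to\infty}\,[v(t+s,x)-v(t,y)]=gs+h(x)-h(y).$$
(e) Let ({\bf M}) hold. If $\Gamma=\RR$, then $v(t,x)-gt-h(x)$ converges to a
finite constant independent of $x$. Otherwise the finite limit
$$\varphi(r,x):=\lim_{n\to\infty}\,[v(r+nd_*,x)-g(r+nd_*)]$$
exists for every $r\in\RR$, and $\varphi(r+d,x)=\varphi(r,x)$ for all but
countably many $r$.

\head{Corollary:} Assume ({\bf B}, {\bf GE}, {\bf R}) and $c\ge0$. Let
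$$
v_k(t,x):=E^{f^*}_x\Big[\sum_{n<k}c(x_n,a_n)1_{[T_n\le t]}+v(t-T_k,x_k)\Big]
$$
be the optimal cost when the first $k$ decisions are left to $f^*$. Then, for
every $k$, $\int|v_k(t,x)-v(t,x)|\,\mu(dx)\to0$ as $t\to\infty$.

\medskip
The next result identifies $\Gamma$ in terms of the optimality equation of the
time-horizon problem,
\begin{equation}\label{dp}
w(t,x)=\inf_{a\in A(x)}\Big[c(x,a)+\iint w(t-s,y)G(ds|x,a)q(dy|x,a)\Big].
\end{equation}
Let $\mathcal W$ be the set of lower semianalytic functions on $\RR\times X$
that satisfy (\ref{dp}) for all real $t$, are Lipschitz in $t$ uniformly in
$x$, and have $w(0,\cdot)/V$ bounded.

\head{Theorem 2:} Assume ({\bf B}, {\bf GE}, {\bf R}), with costs of either
sign. Then $s\in\Gamma$ if and only if $w(t+s,x)=w(t,x)+gs$ for all
$w\in\mathcal W$, $t\in\RR$ and $x\in X$. Moreover, $\mathcal W$ consists only
of the functions $gt+h(x)+\text{const}$ if and only if $\Gamma=\RR$.

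\medskip
Theorem 1(a) is essentially the theorem of \cite{j04}. We prove it because,
for $g<0$, condition ({\bf I}) does not suffice (Remark 4). The contribution
of this paper lies in (b)--(e) and Theorem 2. Parts (b) and (c) apply to every
model of \cite{j04} with nonnegative costs. Part (d) covers the case of a
non-lattice $F_*$, but it can hold even when the only optimal stationary
policy moves on the integers (Remark 1). In (b) one cannot replace $\Gamma_*$
by $\Gamma$ (Remark 2), nor omit the sign condition (Remark 3).

Passing to limits of translates and applying the Choquet--Deny theorem is a
classical way to prove the renewal theorem \cite[Ch.~XI]{feller}. The use of
$\tilde q$ as a contraction is familiar from \cite{va}. The additional
arguments needed for the controlled problem are in Lemmas 5--7.

Below, $\Lambda$ is a constant that may change from line to line and does not
depend on $\pi$, $x$, $n$ or $t$. We write $F*Y(t):=\int Y(t-s)F(ds)$.

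\parttitle{1. Regeneration cycles.}

\head{Lemma 1:} There are $\rho<1$, $p>0$, $r_0>\epsilon$ and a bounded
nonincreasing function $\zeta$ with $\zeta(t)\to0$ such that, for all $\pi$,
$x$, $n$ and $t\ge0$:

\smallskip\noindent
(a) $E^\pi_x[V(x_n);\sigma>n]\le\Lambda\rho^nV(x)$ and
$E^\pi_xS\le\Lambda V(x)$;

\smallskip\noindent
(b) $E^\pi_x\sum_{n<\sigma}|c(x_n,a_n)|1_{[T_n>t]}\le\zeta(t)V(x)$;

\smallskip\noindent
(c) $E^\pi_x\sum_{n<\sigma}c(x_n,a_n)=h(x)+gE^\pi_xS+\Delta_\pi(x)$;

\smallskip\noindent
(d) $F_\pi((\epsilon,r_0])\ge p$.

\smallskip\noindent
Under ({\bf M}), $\zeta$ is integrable and $E^\pi_\mu S^2\le\Lambda$. Under
({\bf U}), $E^\pi_x(S-t)^+/V(x)\to0$ as $t\to\infty$, uniformly in $\pi$ and
$x$.

\step{Proof:} Put $\bar V:=V+\eta/\delta$ and
$\rho:=(\lambda+\eta/\delta)/(1+\eta/\delta)$. By ({\bf GE}),
\begin{equation}\label{contr}
\int\bar V(y)\tilde q(dy|x,a)\le\lambda V(x)+\eta/\delta\le\rho\bar V(x).
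\end{equation}
Iteration gives the first bound in (a). The second follows from
$E^\pi_xS=E^\pi_x\sum_{n<\sigma}\tau(x_n,a_n)$.

Let $\bar G(r):=\sup_KG((r,\infty)|x,a)\le\min(1,B/r)$. If $T_n>t$, then
$\xi_k>t/n$ for some $k<n$. The holding time is independent of the next state
and of the coin. Hence (\ref{contr}) gives
$$
E^\pi_x[\bar V(x_n);\sigma>n,T_n>t]\le n\rho^n\bar G(t/n)\bar V(x).
$$
So (b) holds with $\zeta(t):=\Lambda\sum_{n\ge1}n\rho^n\bar G(t/n)$. Under
({\bf M}) we have $\bar G(r)\le\Lambda/r^2$, and $\zeta$ is integrable.

Since $\int h\,d\mu=0$, we have $c-g\tau=\Delta+h-\int h\,d\tilde q$. Summing
along the cycle gives (c), because the terms containing $h$ telescope by (a).
Under $P^\pi_\mu$ the process starts in $C$, so
$F_\pi((\epsilon,\infty))\ge1-\beta$. Together with (a) and Markov's
inequality this gives (d).

Finally, let $w_n:=1/((n+1)(n+2))$, so that $\sum_{n\ge0}w_n=1$. Then
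$S^2\le\sum_{n<\sigma}\xi_n^2/w_n$ and
$(S-t)^+\le\sum_{n<\sigma}(\xi_n-w_nt)^+$. The remaining assertions follow
from (a). $\Box$

\head{Lemma 2:} The set $\Theta$ is a group and $\Gamma_*\subset\Gamma$. If
$\Gamma\ne\RR$, then $\Gamma=d\ZZ$, $\Theta=d^{-1}\ZZ$ and $\Gamma_*=d_*\ZZ$,
where $d>0$ and $d_*/d$ is a positive integer.

\step{Proof:} Clearly $\Theta=-\Theta$. For complex $z,z'$ of modulus one,
$$1-zz'=(1-z)+(1-z')-(1-z)(1-z'),$$
and $|1-z||1-z'|\le{\rm Re}(1-z)+{\rm Re}(1-z')$. Integration gives
$$
|1-\hat F_\pi(\theta+\theta')|\le
2|1-\hat F_\pi(\theta)|+2|1-\hat F_\pi(\theta')|.
$$
Thus $\Theta$ is a group. As $\Delta_{f^*}=0$, every $\theta\in\Theta$
satisfies $\hat F_*(\theta)=1$, that is, $\theta\Gamma_*\subset\ZZ$. Hence
$\Gamma_*\subset\Gamma$, and $\Gamma_*\ne\{0\}$ by Lemma 1(d). If
$\Gamma\ne\RR$, then $\Gamma_*=d_*\ZZ$, and $\Theta$ is a nonzero subgroup of
$d_*^{-1}\ZZ$. $\Box$

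\parttitle{2. Reduction to an equation on the line.}
We use the finite-horizon theory of Bertsekas and Shreve \cite[Ch.~8]{bs} in
the following form. Consider a Borel total cost model with transition law $Q$
and lower semianalytic one-stage cost $r$. Suppose that some Borel weight
$Z\ge1$ satisfies $|r|\le\Lambda Z$ and $\int Z\,dQ\le\Lambda Z$. Suppose also
that, under every policy, the expected sum of $|r|$ from stage $n$ on is at
most $\varepsilon_nZ$, where the $\varepsilon_n$ are finite and tend to zero.
Then:
\begin{itemize}
\item the value is lower semianalytic and satisfies the optimality equation;
\item for an initial law $\nu$ with $\int Z\,d\nu<\infty$, the optimal cost is
the $\nu$-integral of the value.
\end{itemize}
For a finite horizon these facts follow from Propositions 8.2 and 8.3 of
\cite{bs}. The bound on the tails allows the passage to the limit. For a fixed
initial law, universally measurable policies can be replaced by Borel ones.

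Put
$$
W(t):=\int v(t,x)\mu(dx),\qquad U(t):=W(t)-gt,\qquad
\TT Y(t):=\inf_\pi\,[\Delta_\pi+F_\pi*Y(t)].
$$

\head{Lemma 3:} The function $v$ is lower semianalytic. For $t\ge0$ it
satisfies (\ref{dp}), the bound $|v(t,x)|\le\Lambda(V(x)+t)$, and
\begin{align}
\Big|v(t,x)-gt-h(x)-\inf_\pi\big[\Delta_\pi(x)+E^\pi_xU(t-S)\big]\Big|
&\le\zeta(t)V(x),\label{rx}\\
|U(t)-\TT U(t)|&\le\zeta(t)\int V\,d\mu.\label{rm}
\end{align}

\step{Proof: Step 1.} Given the past up to a regeneration time, excluding the
new state, the process restarts from $\mu$ under a shifted policy. By Lemma
1(d), $E^\pi_\mu e^{-S}\le\vartheta:=1-p(1-e^{-\epsilon})<1$. Counting from
the first regeneration in an interval of length one, we see that the expected
number of regenerations in it is at most $e\sum_{k\ge0}\vartheta^k$. Lemma
1(a) now gives
\begin{equation}\label{lin}
E^\pi_x\sum_nV(x_n)1_{[T_n\le t]}\le\Lambda(V(x)+t),\qquad t\ge0 .
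\end{equation}
In particular $P^\pi_x(T_n\le t)\le\Lambda(V(x)+t)/(n+1)$. The drift
inequality yields
$$
E^\pi_x[V(x_{n+1});T_{n+1}\le t]\le
\lambda E^\pi_x[V(x_n);T_n\le t]+\eta P^\pi_x(T_n\le t).
$$
By iteration, $E^\pi_x[V(x_n);T_n\le t]\le\Lambda(V(x)+t)/(n+1)$. Applying
(\ref{lin}) from stage $n$ on, we bound the part of its sum with indices at
least $n$ by $\Lambda(1+t)^2V(x)/(n+1)$.

The result quoted above therefore applies to the model with state $(t,x)$,
cost $c(x,a)1_{[t\ge0]}$ and weight $(1+t^+)^2V(x)$. This proves the first
three assertions.

\step{Step 2.} Consider the model that is stopped at the first regeneration.
It moves according to $G\otimes\tilde q$, and its one-stage cost is
$$
c(x,a)1_{[t\ge0]}+\delta1_C(x)\int W(t-s)G(ds|x,a).
$$
By (\ref{contr}), $n$ transitions carry the weight $(1+|t|)\bar V(x)$ into a
function bounded by $(1+|t|+nB)\rho^n\bar V(x)$. So the quoted result applies
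again. The same estimate shows that the optimality equation of this model has
only one lower semianalytic solution bounded by a multiple of the weight. By
(\ref{dp}), $v$ is such a solution. Hence
\begin{equation}\label{stop}
v(t,x)=\inf_\pi E^\pi_x\Big[\sum_{n<\sigma}c(x_n,a_n)1_{[T_n\le t]}
+W(t-S)\Big],
\end{equation}
and $W(t)$ is given by the same formula with $E^\pi_\mu$. Lemma 1(b),(c) turns
these formulas into (\ref{rx}) and (\ref{rm}). $\Box$

\head{Lemma 4:} Suppose that $g\ge0$, or that ({\bf U}) holds, or that every
$A(x)$ is a single point. Then $v(t,x)/t\to g$.

If $g\ge0$ and ({\bf M}) holds, then $v(t,x)-gt$ is bounded in $t\ge0$ and
$U_0(t):=W(t)-gt^+$ is bounded on $\RR$. Moreover, $U_0-F_**U_0\le\zeta_1$ on
$[0,\infty)$ for some nonincreasing integrable function $\zeta_1$.

\step{Proof:} Define
$$
\zeta_1(t,x):=\zeta(t)V(x)+g^+E^{f^*}_x(S-t)^++g^-\sup_\pi E^\pi_x(S-t)^+.
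$$
Define $\zeta_1(t)$ in the same way for the initial law $\mu$. In each of the
three cases these functions decrease to zero. If $g\ge0$ and ({\bf M}) holds,
then $\zeta_1(t)$ is integrable. Since $U(t-S)=U_0(t-S)+g(S-t)^+$, inequality
(\ref{rm}) gives
$$
\inf_\pi F_\pi*U_0(t)-\zeta_1(t)\le U_0(t)\le F_**U_0(t)+\zeta_1(t),
\qquad t\ge0 .
$$

Let $\Psi(t):=p^{-1}\sum_{0\le k\le t/\epsilon}\zeta_1(k\epsilon)$, which is
zero for $t<0$. For $t\ge0$,
$$\Psi(t)-F_\pi*\Psi(t)\ge p(\Psi(t)-\Psi(t-\epsilon))\ge\zeta_1(t).$$
Thus $Y:=|U_0|-\Psi$ satisfies $Y\le\sup_\pi F_\pi*Y$ on $[0,\infty)$. It is
locally bounded and vanishes for $t<0$. Its running supremum
$\bar Y(t):=\sup_{u\le t}Y(u)$ obeys
$\bar Y(t)\le(1-p)\bar Y(t)+p\bar Y(t-\epsilon)$, so $\bar Y=0$.

Therefore $|U_0|\le\Psi$, and (\ref{rx}) gives
$|v(t,x)-gt-h(x)|\le\Psi(t)+\zeta_1(t,x)$. It remains to note that
$\Psi(t)=o(t)$, and that $\Psi$ is bounded when $\zeta_1$ is integrable.
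$\Box$

\parttitle{3. An analysis of the increments.}
In this part $c\ge0$. Then $g\ge0$, and $W(t)=U(t)+gt$ is nondecreasing. Note
that the laws $F_\pi$ have bounded means, so they are tight. They need not be
uniformly integrable, and part (c) of the next lemma replaces that property.

\head{Lemma 5:} (a) $|U(t)-U(t')|\le\Lambda(1+|t-t'|)$ for all $t,t'\in\RR$.

\smallskip\noindent
(b) For every $\alpha>0$ there is $\Lambda_\alpha$ such that
$|U(t')-U(t)|\le\alpha(t'-t)+\Lambda_\alpha$ for $t'\ge t\ge0$.

\smallskip\noindent
(c) We have
$$
\lim_{r\to\infty}\,\sup_{t\ge0}\,\sup_\pi
E^\pi_\mu\big[(U(t)-U(t-S))^+;S>r\big]=0,
$$
and the same holds for every initial state in place of $\mu$.

\step{Proof:} Use $f^*$ in the formula for $W$ following (\ref{stop}). By
monotonicity,
$$W(t)\le\Lambda+(1-p)W(t)+pW(t-\epsilon).$$
Hence $0\le W(t)-W(t-\epsilon)\le\Lambda/p$, which proves (a).

For (b) and (c) we need a minimum principle. Let $Y$ satisfy the bound in (a),
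and let $\mathcal F$ be a nonempty subfamily of $\{F_\pi\}$. Let
$0<\alpha\le1$ and $r\ge r_0$. Suppose that for all $u\ge t_0$ both
$$
\inf_{F\in\mathcal F}F*Y(u)-Y(u)\quad\text{and}\quad
\sup_{F\in\mathcal F}\int_{(r,\infty)}(Y(u)-Y(u-s))^+F(ds)
$$
are at most $\alpha p\epsilon/3$. We claim that
\begin{equation}\label{minp}
Y(t')-Y(t)\ge-\alpha(t'-t)-(\Lambda+1)(1+r),\qquad t'\ge t\ge t_0 .
\end{equation}
Let $m$ be the infimum of $Y(u)+\alpha u$ over $[t-r,t']$, and take
$u\in[t,t']$. The quantity $Y(u-s)+\alpha u$ is at least $m+\alpha s$ for
$s\le r$. For $s>r$ it is at least $m-(Y(u)-Y(u-s))^+$. Integrating and using
Lemma 1(d), we get $Y(u)+\alpha u\ge m+\alpha p\epsilon/3$. So $m$ equals the
infimum over $[t-r,t]$, and (\ref{minp}) follows from (a).

First take $Y=-U$ and $\mathcal F=\{F_*\}$. The hypotheses hold for large $r$
and $t_0$, by (\ref{rm}), (a) and $m_*<\infty$. Thus
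$$U(t')-U(t)\le\alpha(t'-t)+\Lambda_\alpha$$
for $t'\ge t\ge t_0$. Since $g\ge0$, the function $U$ is bounded below on
$(-\infty,t_0]$. After enlarging $\Lambda_\alpha$, the inequality therefore
holds for all $t'\ge0$ and $t\le t'$. The expectation in (c) is then at most
$(\alpha+\Lambda_\alpha/r)E^\pi_\mu S$, and likewise for an initial state.
This proves (c).

By (c) and (\ref{rm}), we may now apply (\ref{minp}) to $Y=U$ and the whole
family $\{F_\pi\}$. This gives the other half of (b). $\Box$

\medskip
Put $D_s(t):=U(t+s)-U(t)$. For each $s$ this is a bounded function of $t$.

\head{Lemma 6:} If $s\in\Gamma$ and $\ell>0$, then
$\limsup_{t\to\infty}D_{s-\ell}(t)\le g\ell$.

\step{Proof: Step 1.} Let $t_n\to\infty$. By Helly's theorem, a subsequence of
$U(t_n+\cdot)-U(t_n)$ converges at every point. We call its limit $Z$ a {\it
profile}. The function $Z(t)+gt$ is nondecreasing, $Z(0)=0$, and $Z$ satisfies
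the bound in Lemma 5(a). By (\ref{rm}) and dominated convergence,
\begin{equation}\label{sub}
Z\le\Delta_\pi+F_\pi*Z\quad\text{on }\RR,\text{ for every }\pi .
\end{equation}

\step{Step 2.} Suppose that a profile satisfies $Z=F_**Z$ almost everywhere.
We show that $Z(s-\ell)\le g\ell$.

The average $Z_\ell(t):=\ell^{-1}\int_t^{t+\ell}Z(u)\,du$ is Lipschitz. It
satisfies (\ref{sub}), and $Z_\ell=F_**Z_\ell$. The Choquet--Deny theorem
\cite{cd} states that a bounded continuous solution of $Y=F_**Y$ has every
point of the support of $F_*$ as a period. Apply it to the functions
$Z_\ell(\cdot+r)-Z_\ell$, $r\in\RR$. It follows that
$Z_\ell(t+\omega)-Z_\ell(t)$ does not depend on $t$ when $\omega$ is in the
support. This difference equals $\kappa\omega$, where
$\kappa:=\lim_{t\to\infty}Z_\ell(t)/t$. The equation $Z_\ell=F_**Z_\ell$ gives
$\kappa m_*=0$. Hence $Z_\ell$ has a period $\omega>0$.

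Let $z\ne0$ be a Fourier coefficient of $Z_\ell$ at a frequency
$\theta\in\omega^{-1}\ZZ\setminus\{0\}$. Inequality (\ref{sub}) is preserved
by averaging translates. Average $Z_\ell(t-r)$ against the probability density
$(1+{\rm Re}\,\ee(\theta r))/\omega$ on $[0,\omega]$. The result is a constant
plus ${\rm Re}(z\,\ee(\theta t))$, so
$$
{\rm Re}\big(z\,\ee(\theta t)(1-\hat F_\pi(\theta))\big)\le\Delta_\pi
\quad\text{for all }t\text{ and }\pi .
$$
Maximizing over $t$ gives $|z||1-\hat F_\pi(\theta)|\le\Delta_\pi$. Thus
$\theta\in\Theta$ and $\ee(\theta s)=1$. Consequently $s$ is a period of
$Z_\ell$. By monotonicity of $Z(t)+gt$,
$$
Z(s-\ell)\le Z_\ell(s-\ell)+g\ell/2=Z_\ell(-\ell)+g\ell/2\le Z(0)+g\ell=g\ell .
$$

\step{Step 3.} Put $\chi:=F_**U-U$ and
$\gamma(l):=\limsup_{t\to\infty}\int_t^{t+l}|\chi(u)|\,du$. We show that
$\gamma(l)=o(l)$ as $l\to\infty$. By Fubini's theorem,
$$
\int_t^{t+l}\chi(u)\,du=\int_0^\infty[U(t-r)-U(t+l-r)]\,F_*((r,\infty))\,dr .
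$$
By Lemma 5(a),(b), the upper limit of the right side is at most
$m_*(\alpha l+\Lambda_\alpha)$. By (\ref{rm}), $\chi^-(t)\to0$. As $\alpha$ is
arbitrary, the claim follows.

\step{Step 4.} Let $D$ be any of the functions $D_u$, and let
$M:=\limsup_{t\to\infty}D(t)$. Suppose that $t_n\to\infty$ and $D(t_n)\to M$.
By (\ref{rm}) there are policies $\pi_n$ with
\begin{equation}\label{near}
\Delta_{\pi_n}+E\,U(t_n-S_n)-U(t_n)\to0,
\end{equation}
where $S_n$ has law $F_{\pi_n}$. Using $\pi_n$ also at the point $t_n+u$, we
obtain $D(t_n)\le E\,D(t_n-S_n)+o(1)$. The $S_n$ are tight and $D$ is bounded,
so $E\,(D(t_n-S_n)-M)^+\to0$. Therefore
\begin{equation}\label{prop}
D(t_n-S_n)\to M\quad\text{in probability.}
\end{equation}
By Lemma 1(d), there are numbers $s_n\in(\epsilon,r_0]$ with
$D(t_n-s_n)\to M$.

\step{Step 5.} Take $D=D_{s-\ell}$ and repeat Step 4 $N$ times. This gives
points $t^0_n>\dots>t^N_n$ with gaps in $(\epsilon,r_0]$ such that
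$t_n^i\to\infty$ and $D(t^i_n)\to M$ for each $i$. Fix $k\ge1$. A real number
lies in at most $1+2k/\epsilon$ of the intervals $[t_n^i-k,t_n^i+k]$. Hence
$$
\limsup_{n\to\infty}\sum_{i=0}^N\int_{t^i_n-k}^{t^i_n+k}|\chi(u)|\,du
\le(1+2k/\epsilon)\,\gamma(Nr_0+2k)=o(N).
$$
Choosing $N$, then $n$, and then $i$, we find a point $u_k>k$ with
$$
|D(u_k)-M|<1/k,\qquad\int_{u_k-k}^{u_k+k}|\chi(u)|\,du<1/k .
$$
A profile along $(u_k)$ satisfies $Z(s-\ell)=M$. By Fatou's lemma it also
satisfies $Z=F_**Z$ almost everywhere. Step 2 gives $M\le g\ell$. $\Box$

\medskip
In the lattice case Lemma 6 still allows a jump of $U$ to move slightly from
one period to the next. We now show that, for the period $d_*$, this has no
effect on the limit.

\head{Lemma 7:} If $\Gamma=d\ZZ$, then $D_{d_*}(t)\to0$ as $t\to\infty$.

\step{Proof: Step 1.} By Lemma 6, every profile satisfies
$Z(t+s-\ell)\le Z(t)+g\ell$ for $t\in\RR$, $s\in d\ZZ$ and $\ell>0$. Taking
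$s=\pm d$, we see that $Z(t+d)=Z(t)$ whenever both points are continuity
points. So the right-continuous version $Z_+$ of $Z$ has period $d$, and $Z$
is bounded. Passing to right limits shows that $Z_+$ satisfies (\ref{sub}).

Let $\bar U(t):=d^{-1}\int_t^{t+d}U(u)\,du$ and $H:=U-\bar U$. The function
$H$ is bounded and $\bar U$ is Lipschitz. Since every profile is periodic
almost everywhere,
\begin{equation}\label{flat}
\bar U(t+r)-\bar U(t)\to0\quad\text{as }t\to\infty,
\text{ locally uniformly in }r.
\end{equation}

It suffices to prove $\limsup D_s\le0$ for $s=d_*$ and for $s=-d_*$. Suppose
that $M:=\limsup D_s>0$ for one of them, and write $D=D_s$. Let $m$ be the
smallest limit of $H(t_n)$ along sequences with $t_n\to\infty$ and
$D(t_n)\to M$. It exists by a diagonal argument. Call such a sequence {\it
extremal} if $H(t_n)\to m$.

\step{Step 2.} Let $(t_n)$ be extremal, and take $\pi_n$ and $S_n$ as in
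(\ref{near}). Put $X_n:=U(t_n-S_n)-U(t_n)$. By (\ref{flat}) and tightness,
$$X_n-(H(t_n-S_n)-m)\to0\quad\text{in probability.}$$
By (\ref{prop}) and the definition of $m$, it follows that $X_n^-\to0$ in
probability. Lemma 5(a),(c) then gives $EX_n^-\to0$. On the other hand,
(\ref{near}) says that $\Delta_{\pi_n}+EX_n\to0$. Hence $\Delta_{\pi_n}\to0$
and $E|X_n|\to0$. In particular, $H(t_n-S_n)\to m$ in probability.

\step{Step 3.} Write $S_n=k_nd+y_n$ with $k_n\in\ZZ$ and $-d/2<y_n\le d/2$.
Since $1/d\in\Theta$ and $\Delta_{\pi_n}\to0$, we have $E\,\ee(-y_n/d)\to1$.
So $y_n\to0$ in probability. We claim that also
\begin{equation}\label{side}
P(y_n>0)\to0 .
\end{equation}
Let $Z$ be a profile along $(t_n)$. Then $Z(s)-Z(0)=M$. By periodicity of
$Z_+$, both $Z(s)$ and $Z(0)$ lie in $[Z_+(0-),Z_+(0)]$. Thus
$Z_+(0)-Z_+(0-)\ge M$. Applying (\ref{sub}) to $Z_+$ at zero, we get
$$
Z_+(0)\le\Delta_{\pi_n}+E\,Z_+(-y_n)\le Z_+(0)-M\,P(y_n>0)+o(1).
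$$
This proves (\ref{side}).

\step{Step 4.} Combine Lemma 1(d), (\ref{prop}) and Steps 2 and 3. For large
$n$ we can choose a value $s_n\in(\epsilon,r_0]$ of $S_n$ whose remainder
$y_n$ is nonpositive and tends to zero, in such a way that $(t_n-s_n)$ is
again extremal. Along a subsequence, $k_n$ is a constant positive integer.

Repeating this construction and passing to a diagonal subsequence, we obtain
extremal sequences
$$t^i_n=t_n-l_id+z^i_n,\qquad i=0,1,\dots$$
Here $0=l_0<l_1<\dots$ are integers, $0=z_n^0\le z_n^1\le\dots$, and
$z_n^i\to0$ for each $i$. Infinitely many $l_i$ are congruent modulo $d_*/d$.
Keep only those indices and take the first of them as the new starting
sequence. We may thus assume that all $l_id$ belong to $d_*\ZZ$.

Let $Z$ be a profile along this starting sequence $(t_n)$. Monotonicity of $W$
gives $U(t_n-l_id)\le U(t_n^i)+gz_n^i$. Both $H(t_n^i)$ and $H(t_n)$ tend to
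$m$, so (\ref{flat}) yields
$$Z(-l_id)\le0\quad\text{for all }i,\qquad\text{whereas}\quad Z(s)=M>0 .$$

\step{Step 5.} Run a random walk from $s$, subtracting independent steps of
law $F_*$. It moves on $d_*\ZZ$. By the lattice renewal theorem \cite{efp},
the expected number of visits to $-l_id$ tends to $d_*/m_*$. So the
probability of visiting $-l_id$ has a positive limit. The walk therefore
visits infinitely many of these points with positive probability, and then
with probability one by the Hewitt--Savage law.

By (\ref{sub}) for $f^*$, the values of $Z$ along the walk form a bounded
submartingale. Stopping at the first visit to $\{-l_id:i\ge0\}$ gives
$Z(s)\le0$. This is a contradiction. $\Box$

\parttitle{4. The proofs of the theorems.}

\step{Proof of Theorem 1:} (a) Apply the Proposition and Lemma 4 to the model
with action sets $\{f(x)\}$. This gives $v^f(t,x)/t\to J(x,f)$, and in
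particular $j(x,f^*)=g$. If $g\ge0$ or ({\bf U}) holds, Lemma 4 also gives
$j(x,\pi)\ge\lim v(t,x)/t=g$ for every $\pi$.

(b), (c) Let $s_1<s<s_2$ with $s_1,s_2\in\Gamma$. Apply Lemma 6 to $s<s_2$ and
to $-s<-s_1$. It shows that all limit points of $W(t+s)-W(t)=gs+D_s(t)$ lie in
$[gs_1,gs_2]$. If $\Gamma=\RR$, it follows that $D_s(t)\to0$ for every $s$. If
$\Gamma=d\ZZ$, Lemma 7 gives $D_s(t)\to0$ for $s\in\Gamma_*$.

By (\ref{rx}), up to a term that tends to zero, $v(t+s,x)-v(t,x)-gs$ lies
between $\inf_\pi E^\pi_xD_s(t-S)$ and $\sup_\pi E^\pi_xD_s(t-S)$. The function
$D_s$ is bounded and the laws of $S$ are tight. So the limit points of this
difference lie between $\liminf D_s$ and $\limsup D_s$. This proves (b) and
(c).

(d) Since $W$ is monotone, $D_s(t)\to0$ locally uniformly in $s$. By
(\ref{rx}),
$$
v(t,x)-gt-h(x)-U(t)=\inf_\pi\big[\Delta_\pi(x)+E^\pi_x(U(t-S)-U(t))\big]+o(1).
$$
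The upper limit of the right side is at most zero: take $\pi=f^*$ and use
dominated convergence. The lower limit is at least zero, by
$\Delta_\pi(x)\ge0$, the locally uniform convergence and Lemma 5(c). Hence
\begin{equation}\label{sep}
v(t,x)-gt-h(x)-U(t)\to0,
\end{equation}
and (d) follows.

(e) We use $U_0$ and $\zeta_1$ from Lemma 4. Suppose first that $\Gamma=\RR$.
The function
$$
I(t):=\int_0^\infty U_0(t-r)F_*((r,\infty))\,dr=\int_0^t(U_0-F_**U_0)(u)\,du
$$
is bounded, and $I(t)-\int_0^t\zeta_1(u)\,du$ is nonincreasing. So $I(t)$
converges. By dominated convergence, $I(t)-m_*U(t)\to0$. Thus $U(t)$ converges,
and (\ref{sep}) gives the assertion.

If $\Gamma=d\ZZ$, put instead
$$
I(t):=\frac{d_*}{m_*}\sum_{i\ge0}U_0(t-id_*)F_*((id_*,\infty)).
$$
For $t\ge0$,
$$I(t)-I(t-d_*)=\frac{d_*}{m_*}(U_0-F_**U_0)(t)\le\frac{d_*}{m_*}\zeta_1(t).$$
By Lemma 7, $I(t)-U(t)\to0$. Therefore $\omega(t):=\sup_{n\ge0}D_{nd_*}(t)$
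tends to zero. It is bounded on $\RR$, because $U(t)=U_0(t)+gt^-$ and $t^-$ is
nonincreasing. By (\ref{rx}) and tightness,
$$
\sup_{n\ge0}\,[v(t+nd_*,x)-gnd_*-v(t,x)]
\le\sup_\pi E^\pi_x\omega(t-S)+2\zeta(t)V(x)\to0 .
$$
So the bounded sequence defining $\varphi(r,x)$ has equal upper and lower
limits. The function $\varphi(r,x)+gr$ is nondecreasing in $r$. By (c), for
$\ell>0$,
$$\varphi(r+d-\ell,x)-g\ell\le\varphi(r,x)\le\varphi(r+d+\ell,x)+g\ell .$$
Hence $\varphi(r+d,x)=\varphi(r,x)$ whenever $r+d$ is a continuity point.
$\Box$

\medskip
\step{Proof of Corollary:} By (\ref{dp}), the sequence
$$M_n:=\sum_{i<n}c(x_i,a_i)1_{[T_i\le t]}+v(t-T_n,x_n)$$
is a submartingale under $P^{f^*}_\mu$, for the filtration that includes the
coins. Also $v_k\ge v$. Let $\sigma_k\ge k$ be the index of the $k$th
regeneration. By Lemmas 1(a) and 3, $\max_{n\le\sigma_k}|M_n|$ is integrable.
Optional sampling and Lemma 1(c) give
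$$
0\le\int v_k(t,x)\mu(dx)-W(t)\le E^{f^*}_\mu M_{\sigma_k}-W(t)
\le E^{f^*}_\mu[U(t-T_{\sigma_k})-U(t)].
$$
The variable $T_{\sigma_k}$ is integrable and belongs to $\Gamma_*$ almost
surely. The right side tends to zero by Lemmas 5(a), 6 and 7. $\Box$

\medskip
\step{Proof of Theorem 2:} Let $w\in\mathcal W$. Now let $W$ denote the
$\mu$-average of $w$, and $U(t):=W(t)-gt$. Step 2 of Lemma 3 applies with $c$
in place of $c1_{[t\ge0]}$. It gives, for all real $t$ and without error
terms,
\begin{equation}\label{ent}
w(t,x)=gt+h(x)+\inf_\pi\big[\Delta_\pi(x)+E^\pi_xU(t-S)\big]
\end{equation}
and $U=\TT U$. The function $U$ has a Lipschitz constant $g'$. So it satisfies
Lemma 5(a), and $U(t)+g't$ is nondecreasing.

Since $U=\TT U$ everywhere, the principle (\ref{minp}) applies with any $t_0$.
Hence Lemma 5(b),(c) holds with $t$ ranging over $\RR$. The proof of Lemma 6
then applies with three changes: $g'$ replaces $g$, suprema over $t\in\RR$
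replace upper limits in $t$, and the sequences of points need not tend to
infinity. It yields $\sup_tD_{s-\ell}(t)\le g'\ell$ for $s\in\Gamma$ and
$\ell>0$. Letting $\ell\to0$ and using also $-s$, we see that $s$ is a period
of $U$. By (\ref{ent}), $w(t+s,x)=w(t,x)+gs$. If $\Gamma=\RR$, then $U$ is
constant and $w=gt+h+\text{const}$. These functions belong to $\mathcal W$ by
(\ref{oe}).

Conversely, let $s\notin\Gamma$, and choose $\theta\in\Theta$ with
$\theta s\notin\ZZ$. Put $U(t):=\alpha\,{\rm Re}\,\ee(\theta t)$. For small
$\alpha>0$,
$$U-F_\pi*U\le\alpha|1-\hat F_\pi(\theta)|\le\Delta_\pi\quad\text{for all }\pi.$$
Also $U=F_**U$, so $U=\TT U$. Define $w$ by (\ref{ent}). This is the value of
the stopped model with terminal cost $W(t)=gt+U(t)$. Its $\mu$-average is
$gt+\TT U(t)=W(t)$, so the optimality equation of the stopped model is
(\ref{dp}). Thus $w\in\mathcal W$. Finally, $s$ is not a period of $w-gt$,
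since it is not a period of $U$. $\Box$

\medskip
We end with four examples. In those with a single state we take $V=1$, $C=X$
and $\delta=1/2$, and we omit the state from the notation.

\head{Remark 1:} The groups $\Gamma_*$ and $\Gamma$ can be very different.
Take one state and $A=[1/2,3/2]$. Action $a$ has deterministic holding time
$a$ and cost $a+|a-1|^\gamma$, where $\gamma>0$. Then $g=1$, the only optimal
stationary policy is $a=1$, and $\Gamma_*=\ZZ$. Hence $\Theta\subset\ZZ$.

For the stationary policy $a$ we have $\Delta_\pi=2|a-1|^\gamma$ and
\begin{equation}\label{geo}
1-\hat F_\pi(\theta)=2(1-z)/(2-z),\qquad z:=E\,\ee(-\theta\xi_0).
\end{equation}
For an integer $\theta\ne0$ this is of exact order $|a-1|$ as $a\to1$. So
$\Gamma=\RR$ when $\gamma>1$, and $v(t)-t$ converges. This resembles the role
of strict convexity in Fathi's convergence theorem \cite{fathi}.

When $\gamma\le1$, every policy satisfies
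$|1-\hat F_\pi(1)|\le7E^\pi_\mu\sum_{n<\sigma}|a_n-1|\le7\Delta_\pi$. Hence
$\Gamma=\ZZ$. In this case $v(t)-t\ge{\rm dist}(t,\ZZ)$ for $t\ge0$, while
$v(n)=n$ for integers $n\ge1$. So $v(t)-t$ does not converge.

\head{Remark 2:} Theorem 1(b) may fail for $s\in\Gamma\setminus\Gamma_*$. Take
one state and $A=\{2,3,\dots,\infty\}$, the one-point compactification. Action
$k$ costs $2+1/k$. Its holding time is $3-1/k$ with probability $1/k$, and $2$
otherwise. Then $g=1$, $\Delta(k)=k^{-2}$ and $\Gamma_*=2\ZZ$. We have
$$|1-\hat F_\pi(1)|\le E^\pi_\mu\sum_{n<\sigma}|1-\ee(-\xi_n)|\le7\Delta_\pi,$$
so $1\in\Theta$. For the stationary policy $k$, formula (\ref{geo}) shows that
$|1-\hat F_\pi(1/2)|$ is of exact order $1/k$. So $1/2\notin\Theta$, and
$\Gamma=\ZZ$.

The cost of an action is the mean of its holding time rounded up to an
integer. Let $t=2n+1-u$ with $0<u<1$. At most $n+1$ sojourns start by time
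$t$, and the sum of their rounded lengths is at least $2n+1$. Equality
requires a sojourn of length $3-1/k$ with $1/k<u$. Under any policy this has
probability at most $(n+1)u$. Hence $v(t)\ge2n+2-(n+1)u$, while
$v(t+1)\le2n+2$. Taking $u=n^{-2}$ gives $\liminf\,[v(t+1)-v(t)]=0<g$.

\head{Remark 3:} For costs of both signs, Theorem 1(b)--(e) can fail with
three states, bounded holding times and $\Gamma_*=\RR$. Let $X=\{0,1,2\}$.
States $1$ and $2$ are uncontrolled, with holding time one and costs $-1$ and
$1$ respectively. The process moves from $1$ to $2$ and from $2$ to $0$. Every
action at $0$ leads to $0$ or to $1$ with equal probabilities. For $n\ge1$ put
$$
\alpha_n:=2^{-n-5},\quad N_1:=1,\quad N_{n+1}:=N_n/\alpha_n^2,\quad
E_n:=N_n^{-1}\ZZ+[0,N_{n+1}^{-1}).
$$
There are two kinds of actions at $0$.
\begin{itemize}
\item The {\it wait} $m\in\{1,2,\dots,\infty\}$ costs
$c_m:=12\sum_{n\ge m}\alpha_n$. Its holding time is $Y$ or $Y+1$ with equal
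probabilities. Here $Y$ is uniform on $N_m^{-1}\ZZ\cap[2,3)$, and on $[2,3)$
if $m=\infty$.
\item The {\it shot} $(r,u)$ costs $1/8$. Its holding time is $r$ or $r-1+u$
with equal probabilities. Here $r\in[3,9]$, and either $u=0$, or
$u=N_{n+1}^{-1}$ and $r\in N_n^{-1}\ZZ$ for some $n$.
\end{itemize}
The action set is compact. Conditions ({\bf B}, {\bf GE}, {\bf R}) hold with
$C=\{0\}$ and $(V(0),V(1),V(2))=(1,4,2)$. We have $g=0$, the policy $f^*$ uses
the wait $\infty$, and $\Gamma_*=\RR$. Write $v(t):=v(t,0)$. By (\ref{dp}),
for $t\ge0$,
$$
v(t)=\inf_a\,[c(0,a)+E\,w(t-\xi_0)],\qquad
w(r):=\tfrac12\big(v(r)+v(r-2)-1_{[0,1)}(r)\big).
$$
All holding times at $0$ are at least $2$, so $v=0$ on $(-\infty,2)$.

Let $t\ge3$ be an integer. Use the wait $m<\infty$ until the process is at $0$
with a remaining time $r\in[3,9)$. Then use the shot $(r,N_{m+1}^{-1})$. This
costs at most $tc_m+1/8-1/2$. Letting $m\to\infty$ gives $v(t)\le-3/8$.

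For the lower bound, define on $[-6,\infty)$ the nonnegative functions
$$
\psi_n(t):=\alpha_n+e^{-\alpha_n(t+6)}(1_{E_n}(t)-\alpha_n),\qquad
\psi:=\sum_n\psi_n .
$$
We show by induction over intervals of length two that $v\ge-1/4-\phi$, both
for $\phi=1/8$ and for $\phi=\psi$. Assume this up to time $t-2$, where
$t\ge2$.

Consider a wait $m$. For $-3\le r\le t-2$ we have
$$
\tfrac12(w(r)+w(r-1))\ge-\tfrac14-\tfrac14\sum_{i=0}^3\phi(r-i),
$$
as one checks separately for $r<2$, for $2\le r<3$ and for $r\ge3$. So the
wait yields at least $c_m-1/4-E\phi(t-Y')$, where $Y'-Y$ is independent of $Y$
and uniform on $\{0,1,2,3\}$. This settles the case $\phi=1/8$. If $m\le n$,
then $1_{E_n}(t-Y')=1_{E_n}(t)$, and
$$E\psi_n(t-Y')-\psi_n(t)\le e^{6\alpha_n}-1\le12\alpha_n .$$
If $m>n$, then $P(t-Y'\in E_n)=\alpha_n^2$, and
$$
E\psi_n(t-Y')-\psi_n(t)\le e^{-\alpha_n(t+6)}
\big[\alpha_n^2e^{6\alpha_n}-\alpha_n(e^{2\alpha_n}-1)\big]\le0 .
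$$
Thus $E\psi(t-Y')\le\psi(t)+c_m$, as required.

Consider a shot, and count how many of the two values of $t-\xi_0$ lie in
$[0,1)$. If none does, the shot yields at least $1/8-3/8$. If one does, it
yields $1/8-1/4$. If both do, it yields $-3/8$. In the last case $t\in E_n$
for some $n$ and $t<10$, so $\psi(t)\ge e^{-1/4}>1/8$. This completes the
induction.

The set $\bigcup_nE_n$ has period one and density less than one. Choose
$s\in(0,1)$ outside it. Then $\psi(k+s)\le\sum_n\alpha_n=1/32$. Hence
$v(k+s)-v(k)\ge3/32$ for all integers $k\ge3$, although $gs=0$.

\head{Remark 4:} For $g<0$, the equality $\inf_\pi j(x,\pi)=g$, as stated in
the arXiv version of \cite{j04}, needs an extra hypothesis such as ({\bf U}).
Take one state, $A=\{1,2,\dots,\infty\}$ and $c=-1$. Under action $k<\infty$
the holding time is $1/2+2^{k-1}$ with probability $2^{-k}$, and $1/2$
otherwise. Under action $\infty$ it is $1$. Then $\tau=1$ and $g=-1$, and
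({\bf B}, {\bf GE}, {\bf R}, {\bf I}) hold.

Use action $n+3$ at stage $n=0,1,\dots$ With probability at least $3/4$ all
holding times equal $1/2$, so this policy has $j\le-3/2<g$. The step of
\cite{j04} that fails here is Lemma 8, where the mean length of the sojourn
covering the time $t$ is bounded by $B$.

\end{document}
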